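# Control under Actuator Saturation and Multi-Rate Sampling: A Convex Stability Test and Worst-Case Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with saturating actuators is considered, whose state is measured in $q$ blocks, each at its own aperiodic instants. Ferrante, Sanfelice and Tarbouriech proved regional exponential stability for a model-based hybrid controller under $2^q$ matrix inequalities that are nonlinear in $q$ tuning parameters. We extend their theorem and derive a convex stability test for the same closed loop, with one condition per sensor, one coupling inequality and no tuning parameter. For scalar sensors, the test is feasible whenever the $2^q$ inequalities are. The test is necessary and sufficient for stability of a whole family of plants with constant norm-bounded coupling and arbitrarily many sensors. In particular, if $A+BK$ is Hurwitz and the sampling intervals are at most $T$, then $T\|A\|<\pi/2$ ensures regional exponential stability, and no larger constant works for all plants. The earlier conditions cannot give a constant above $0.663$. Finally, allowing a different controller and assuming only conditions necessary for stabilization, we determine exactly which backward translates $e^{-Ah}\mathcal N$ of the null controllable region can be attracted semiglobally.

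## 1 Introduction

Aperiodic sampling has been analyzed by several methods; see the survey [2]. Two of them are relevant here. The first uses Lyapunov functions that depend on a clock, either through matrix-valued weights [3] or through Riccati equations [4], and it extends to asynchronous networks [5]. The second treats sampling as an operator with gain $2T/\pi$ [6] and a passivity property [7], and has asynchronous versions in [8, 9]. Observers for round-robin sampling are designed in [10]. With saturation and a single sampler, basins of attraction can be estimated by invariant sets [11].

Saturation and asynchronous sampling are combined by Ferrante, Sanfelice and Tarbouriech [1]. Their controller runs a model of the plant and overwrites a block of its state whenever that block is measured. Their main theorem gives sufficient conditions for exponential stability and an estimate of the basin of attraction. To our knowledge it is the best regional result for this closed loop. It leaves open how conservative the conditions are, whether their exponential size is needed, and how large a basin is achievable. Our contributions are as follows.

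- Theorem 1 replaces the exponential weights of [1] by arbitrary ones. It contains [1, Theorem 1], including the basin estimate, and leads to a convex test with $q+1$ conditions.
- Theorem 2 shows that, for scalar sensors, this test certifies every plant certified by [1]. For vector sensors the same holds after an explicit reduction of the sampling bounds.
- Theorem 3 shows that the test is exact for families with constant norm-bounded coupling and any number of sensors. This yields the sharp constant $\pi/2$, against at most $0.663$ from [1].
- Theorem 4 concerns the basin. Under conditions necessary for stabilization, a redesigned controller attracts any given compact subset of $e^{-Ah}\mathcal N$ when $h$ is at least a time $T^\star$ determined by the plant and the sampling bounds. For $h<T^\star$, no causal controller can do so.

Theorem 1 is proved as in [1], and the test applies the dissipativity method [12] in the spirit of [3–9]. In particular, sufficiency of $\pi/2$ for the estimation error also follows from [6] and the small-gain theorem. The main novelty lies in Theorems 2–4. Theorem 2 uses the Gaussian argument behind the matrix cube theorem [13], combined with a second randomization that avoids the loss in that theorem. Theorem 3 does not follow from tightness of the gain in [6], because the destabilizing coupling must be a constant real matrix. Its proof uses a property of maximal vectors that goes back to Sarason [14]. We do not claim that the test is necessary for an individual plant.

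### 1.1 Notation

The Euclidean norm is $|\cdot|$, operator norms are written $\|\cdot\|$, and $|y|_P^2=y^\top Py$. We write $\operatorname{He}(M)=M+M^\top$, $M_{(j)}$ for the $j$th row of $M$, $\oplus$ for direct sums, and $\star$ for blocks fixed by symmetry. Expectation is denoted by $\mathbb E$. A *weight* on $[0,T]$ is a $C^1$ function with symmetric positive definite values.

### 1.2 Preliminaries on Hybrid Systems

We use the framework of [15]. Solutions are indexed by the elapsed time $t$ and the number of jumps $j$. A solution is complete if its domain is unbounded.

## 2 Problem Formulation

### 2.1 System description

The plant is
$$\dot x=Ax+B\operatorname{sat}(v),\qquad x\in\mathbb R^n,\quad v\in\mathbb R^m,\tag{1}$$
where $\operatorname{sat}$ clips the $j$th component to $[-\bar u_j,\bar u_j]$, with $\bar u_j>0$. The state is partitioned into blocks $x_i=E_ix\in\mathbb R^{n_i}$, $i=1,\dots,q$. Sensor $i$ reports $x_i$ at the times $t^{(i)}_k$. It is called *scalar* if $n_i=1$.

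**Assumption 1.** For given $0<\underline T_i\le T_i$,
$$0\le t_1^{(i)}\le T_i,\qquad \underline T_i\le t^{(i)}_{k+1}-t^{(i)}_k\le T_i\quad(k\ge1).\tag{2}$$

A family of times satisfying (2) is a *schedule*. The controller of [1] is
$$\dot\eta=A\eta+B\operatorname{sat}(v),\qquad v=K\eta,\qquad \eta_i^+=x_i\ \text{ at }t=t_k^{(i)}.\tag{3}$$

### 2.2 Hybrid modeling

Let $z=x-\eta$ and $\operatorname{dz}(v)=\operatorname{sat}(v)-v$. Let $\tau_i$ be the time left until the next report of sensor $i$. For $\tau\in\mathcal T=\prod_i[0,T_i]$, the closed loop flows according to
$$\dot x=(A+BK)x-BKz+B\operatorname{dz}(Kx-Kz),\qquad\dot z=Az,\qquad\dot\tau_i=-1.\tag{4}$$
When $\tau_i=0$, it jumps to $z_i^+=0$ and $\tau_i^+\in[\underline T_i,T_i]$, with all other components unchanged. Maximal solutions are complete and satisfy $j\le\sum_i(1+t/\underline T_i)$. Hence exponential decay in $t$ is equivalent to exponential decay in $t+j$.

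**Definition 1.** The set $\mathcal A=\{0\}\times\mathcal T$ is *exponentially stable* if there are $\kappa,\lambda,\delta>0$ such that
$$|(x,z)(t,j)|\le\kappa e^{-\lambda(t+j)}|(x,z)(0,0)|$$
whenever $|(x,z)(0,0)|\le\delta$. Its *basin of attraction* is the set of points from which all maximal solutions converge to $\mathcal A$.

**Problem 1.** Find tractable conditions for exponential stability of $\mathcal A$, with an estimate of the basin, and determine how far the sampling bounds and the basin can be enlarged.

## 3 Lyapunov-Based Stability Analysis

### 3.1 General weights and a convex test

We use the sector condition of [16]. If $S\succ0$ is diagonal and $|y_j|\le\bar u_j$ for all $j$, then
$$\operatorname{dz}(v)^\top S^{-1}(\operatorname{dz}(v)+v+y)\le0\qquad\text{for all }v.\tag{5}$$
Given weights $R_i$ on $[0,T_i]$, put $R(\tau)=\bigoplus_iR_i(\tau_i)$ and $R'(\tau)=\bigoplus_iR_i'(\tau_i)$. Define
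$$\mathfrak M(N)=\begin{bmatrix}\operatorname{He}((A+BK)W)&-BK&BS-WK^\top-Z^\top\\ \star&N&K^\top-J^\top\\ \star&\star&-2S\end{bmatrix}.$$

**Theorem 1 (Exponential stability).** *Let $K$ be given. Suppose there are $W\succ0$, a diagonal $S\succ0$, $Z,J\in\mathbb R^{m\times n}$, $\mu>0$ and weights $R_i$ such that, for all $\tau\in\mathcal T$ and $j=1,\dots,m$,*
$$\mathfrak M\big(\operatorname{He}(R(\tau)A)-R'(\tau)\big)\prec0,\qquad\begin{bmatrix}W&0&Z_{(j)}^\top\\ \star&R(\tau)&J_{(j)}^\top\\ \star&\star&\bar u_j^2/\mu\end{bmatrix}\succeq0.\tag{6}$$
*Then $\mathcal A$ is exponentially stable, and its basin contains $\{V\le\mu\}$, where $V=x^\top W^{-1}x+z^\top R(\tau)z$.*

*Proof.* The function $V$ lies between two positive multiples of $|(x,z)|^2$. A jump of sensor $i$ changes it by $-z_i^\top R_i(0)z_i\le0$.

Put $y=ZW^{-1}x+Jz$ and $d=\operatorname{dz}(Kx-Kz)$. A Schur complement in the second inequality of (6) gives $y_j^2\le\bar u_j^2V/\mu$. Thus (5) applies on $\{V\le\mu\}$, and there
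$$\dot V\le\dot V-2d^\top S^{-1}(d+Kx-Kz+y)=\chi^\top\mathfrak M\big(\operatorname{He}(RA)-R'\big)\chi,$$
with $\chi=(W^{-1}x,z,S^{-1}d)$. By compactness of $\mathcal T$, we get $\dot V\le-cV$ on this set for some $c>0$. In particular $\dot V<0$ where $V=\mu$. The set is therefore forward invariant, and $V$ decays exponentially on it. ∎

**Remark 1.** Theorem 1 of [1] is the case $R_i(t)=e^{\sigma_it}\bar R_i$, with $\sigma_i>0$ and $\bar R_i\succ0$. With $\Sigma=\bigoplus_i\sigma_iI_{n_i}$, its hypotheses include
$$\operatorname{He}(R(\tau)A)-\Sigma R(\tau)\prec0\quad\text{at the $2^q$ vertices of }\mathcal T.\tag{7}$$

We now separate the timers from one another.

**Definition 2.** A quadratic form $\Pi(z,w)=w^\top Xw+2z^\top Yw-z^\top Qz$ is *$T$-admissible* if some weight $R$ on $[0,T]$ satisfies
$$2z^\top R(t)w-z^\top R'(t)z\le\Pi(z,w)\qquad\text{for all }z,w\text{ and }t\in[0,T].\tag{8}$$
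*The test* is feasible for the bounds $T_1,\dots,T_q$ if there are $T_i$-admissible forms $\Pi_i$ on $\mathbb R^{n_i}\times\mathbb R^{n_i}$ such that
$$\sum_{i=1}^q\Pi_i(z_i,(Az)_i)<0\qquad\text{for all }z\ne0.\tag{9}$$

Both conditions are linear in the forms and the weights, so the test is convex.

**Proposition 1.** *If the test is feasible, the hypotheses of Theorem 1 hold for every $K$ such that $A+BK$ is Hurwitz. One may use any $W,S,Z,\mu$ that satisfy (6) with the second block rows and columns deleted.*

*Proof.* Such data exist: take $W\succ0$ with $\operatorname{He}((A+BK)W)\prec0$, $S=I$, $Z=B^\top-KW$ and $\mu$ small. Let $N\prec0$ be the matrix of the form in (9). Summing (8) over the sensors gives $\operatorname{He}(R(\tau)A)-R'(\tau)\preceq N$.

With $J=0$, the second inequality in (6) holds for any weights. By a Schur complement, the first holds once all weights are multiplied by a sufficiently large constant. ∎

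**Remark 2.** Adding $\varepsilon|w|^2$ to the forms, we may assume $X_i\succ0$. Completing the square then gives
$$\Pi_i(z,w)=|F_i^{-1}(w-A_iz)|^2-|G_iz|^2\tag{10}$$
with $F_i,G_i$ invertible. Indeed, (9) applied to vectors supported on block $i$ forces the subtracted form to be positive definite.

For a scalar sensor, (10) is a positive multiple of $(w-\ell z)^2-\gamma^2z^2$ with $\gamma>0$. For this form (8) reads $R'\ge R^2+2\ell R+\gamma^2$. It is thus $T$-admissible exactly when $\ell\le-\gamma$ or
$$T<\int_0^\infty\frac{dr}{r^2+2\ell r+\gamma^2},\tag{11}$$
an expression familiar from [4]. So, for scalar sensors, the test has $3n$ scalar unknowns, one $n\times n$ matrix inequality and $n$ explicit constraints.

### 3.2 Comparison with the vertex conditions

Separating the timers could in principle introduce conservatism. The next two lemmas allow us to rule this out, relative to (7), for scalar sensors.

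**Lemma 1.** *Let $z,w$ be centered jointly Gaussian real variables with $\mathbb E\,\Pi(z,w)\ge0$ for every $1$-admissible $\Pi$. Let $0<s\le2$ and $p=w-sz$. Then*
$$\cosh s\;\mathbb E[zp]+\sinh s\;\mathbb E|zp|\ge0.$$

*Proof.* The case $z=0$ is trivial. Otherwise, normalize $\mathbb Ez^2=1$ and write $w=Lz+\rho\xi$, where $\rho\ge0$ and $\xi$ is standard normal and independent of $z$. The following forms are $1$-admissible.

- The form $2zw$, with $R=1$.
- The form $w^2+2zw-4z^2$, with $R(t)=1+2\tan(2t-0.45)$. This function is positive and finite on $[0,1]$, and $R'=4+(R-1)^2$.
- The form $w^2-2bzw$ for $0<b<1$, with $R(t)=(c-t)^{-1}-b$ and $1<c<1/b$. Here $R'=(R+b)^2$.

Taking expectations and letting $b\to1$ gives
$$L\ge0,\qquad\rho^2\ge4-2L-L^2,\qquad\rho^2\ge2L-L^2.$$
If $L\ge s$, then $\mathbb E[zp]\ge0$ and we are done. Suppose $a=s-L>0$. The second inequality for $L\le1$, and the third for $1\le L<2$, give $\rho\ge2-L$. Hence $\rho/a\ge2/s$.

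Standard normal variables with correlation $r$ have absolute product moment $\frac2\pi(\sqrt{1-r^2}+r\arcsin r)$. The function $y+\arctan(1/y)$ is increasing for $y>0$, and $\arctan(s/2)\ge\pi s/8$ by concavity. Therefore
$$\mathbb E|zp|=\frac{2a}\pi\Big(\frac\rho a+\arctan\frac a\rho\Big)\ge\frac{2a}\pi\Big(\frac2s+\frac{\pi s}8\Big)=\frac as\Big(\frac4\pi+\frac{s^2}4\Big).$$
Finally,
$$\frac4\pi+\frac{s^2}4\ge1+\frac{1+s^2}4\ge\sqrt{1+s^2}\ge s\coth s.$$
Since $\mathbb E[zp]=-a$, the claim follows. ∎

**Lemma 2.** *Let $s>0$, and let $M_0$ be a square matrix with $D=-\operatorname{He}(M_0)/2\succ0$. The form*
$$\Pi^\circ(z,w)=2z^\top p+\tfrac12\sinh^2\!s\;|p-M_0z|^2_{D^{-1}},\qquad p=w-sz,$$
*is $(s^{-1}\ln\cosh s)$-admissible. In the scalar case with $s\ge2$, it is $1$-admissible.*

*Proof.* Put $C=\cosh s$. Expanding $p+M_0^\top z=(p-M_0z)-2Dz$ gives
$$|p+M_0^\top z|_{D^{-1}}^2=|p-M_0z|_{D^{-1}}^2-4z^\top p.\tag{12}$$
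For $R(t)=e^{2st}I$, the left side of (8) is $2e^{2st}z^\top p$. By (12), this is at most
$$2z^\top p+\tfrac12(e^{2st}-1)|p-M_0z|^2_{D^{-1}}.$$
Thus (8) holds as long as $e^{2st}\le C^2$, which proves the first claim.

In the scalar case, maximizing over $w$ shows that (8) is equivalent to
$$R'\ge2sR+\frac{2D}{\sinh^2s}(R-1)(R-C^2).$$
With $R=Ce^\theta$, this becomes
$$\theta'\ge f(\theta):=2s+\frac{2D}{\sinh^2s}\big(2C\cosh\theta-1-C^2\big).$$
If $f\le0$ somewhere, a constant $\theta$ works. Suppose then that $f>0$. For $s\ge2$, the mean of the bracket over $[-s,s]$ is $2Cs^{-1}\sinh s-1-C^2<0$. So $\int_{-s}^sf<4s^2$, and the Cauchy–Schwarz inequality gives $\int_{-s}^sd\theta/f>1$. The solution of $\theta'=f(\theta)$ with $\theta(0)=-s$ therefore exists on $[0,1]$. ∎

**Theorem 2 (Comparison).** *Suppose that (7) holds, as it does under the hypotheses of [1, Theorem 1]. Then the test is feasible for the bounds*
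$$\widehat T_i=\begin{cases}T_i&\text{if }n_i=1,\\[2pt] \dfrac2{\sigma_i}\ln\cosh\dfrac{\sigma_iT_i}2&\text{if }n_i>1.\end{cases}$$
*In particular, if all sensors are scalar, it is feasible for the original bounds.*

*Proof.* **Normalization.** Let $\mathbf T=\bigoplus_iT_iI_{n_i}$. Replacing $A$ by $\mathbf TA$, and each weight $R_i(t)$ by $R_i(T_it)/T_i$, reduces the claim to $T_i=1$. Put $s_i=\sigma_i/2$ in the new time scales. After a block-diagonal change of coordinates, $\bar R_i=e^{-s_i}I$. With $M=A-\bigoplus_is_iI_{n_i}$, condition (7) gives $c>0$ such that
$$\sum_ie^{\epsilon_is_i}z_i^\top(Mz)_i\le-c|z|^2\qquad\text{for all }z\text{ and }\epsilon\in\{\pm1\}^q.\tag{13}$$
In particular, $D_i=-\operatorname{He}(M_{ii})/2\succ0$.

**Separation.** Suppose the test is infeasible. The matrices of the forms in (9) make up a convex cone disjoint from the open cone of negative definite matrices. Hence some nonzero $\Xi\succeq0$ has nonnegative trace product with all of them. Let $z$ be centered Gaussian with covariance $\Xi$, and put $w=Az$ and $p=Mz$. Since the forms can be scaled separately,
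$$\mathbb E\,\Pi(z_i,w_i)\ge0\qquad\text{for every $i$ and every $\widehat T_i$-admissible }\Pi.\tag{14}$$

**Randomization.** We construct random signs $\epsilon_i$ and a random vector $\tilde z$ that violate (13) in expectation.

- If $n_i=1$ and $s_i\le2$, let $\tilde z_i=z_i$. Let $\epsilon_i$ be the sign of $z_ip_i$, taken to be $+1$ at zero.
- For every other $i$, let $\epsilon_i$ be a fair sign, independent of $z$ and of the other fair signs. Set
$$\tilde z_i=z_i+\epsilon_ih_i,\qquad h_i=\tfrac12\tanh s_i\;D_i^{-1}(p_i+M_{ii}^\top z_i).$$

Put $\Phi_i=\mathbb E[e^{\epsilon_is_i}\tilde z_i^\top(M\tilde z)_i\mid z]$. Given $z$, the perturbations of the other blocks have mean zero and are independent of $(\epsilon_i,\tilde z_i)$. They therefore do not contribute to $\Phi_i$.

In the first case,
$$\Phi_i=\cosh s_i\,z_ip_i+\sinh s_i\,|z_ip_i|,$$
so $\mathbb E\Phi_i\ge0$ by (14) and Lemma 1. In the second case, (12) gives
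$$\Phi_i=\cosh s_i\,(z_i^\top p_i-h_i^\top D_ih_i)+\sinh s_i\,h_i^\top(p_i+M_{ii}^\top z_i)=\frac{\Pi_i^\circ(z_i,w_i)}{2\cosh s_i},$$
where $\Pi_i^\circ$ is the form of Lemma 2 for $s_i$ and $M_{ii}$. This form is $\widehat T_i$-admissible, so again $\mathbb E\Phi_i\ge0$.

On the other hand, (13) gives
$$\sum_i\mathbb E\Phi_i\le-c\,\mathbb E|\tilde z|^2\le-c\operatorname{trace}\Xi<0.$$
This contradiction concludes the proof. ∎

### 3.3 Sharpness

A *sensor type* consists of real square matrices $A_0,F,G$ of equal size, with $F,G$ invertible, and bounds $0<\underline T\le T$. Its *gain* is the norm on $L^2[0,T]$ of the compact operator
$$(\mathcal Vd)(t)=\int_0^tGe^{A_0(t-r)}Fd(r)\,dr.$$
Given a finite list of types, let $\mathcal F$ be the family of plants with any number of sensors, each of a listed type, such that
$$A=\bigoplus_iA_i+\Big(\bigoplus_iF_i\Big)\Delta\Big(\bigoplus_iG_i\Big),\qquad\|\Delta\|<1.\tag{15}$$
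Here $A_i,F_i,G_i$ are the matrices of the type of sensor $i$, and $\Delta$ is real and constant. For the forms (10), conditions (9) and (15) are the same. Thus, by Remark 2, every feasible instance of the test describes such a family.

The following lemma is a time-domain form of the all-pass property in [14]. Hats denote Fourier coefficients on $[0,T]$.

**Lemma 3.** *Let $g=\|\mathcal V\|$. There is $d\ne0$ such that $y=\mathcal Vd$ satisfies $|\hat y_k|=g|\hat d_k|$ for all $k\in\mathbb Z$.*

*Proof.* Take a real $d\neq0$ with $\mathcal V^*\mathcal Vd=g^2d$, and let
$$\dot\xi=A_0\xi+Fd,\quad\xi(0)=0,\qquad\dot p=-A_0^\top p-G^\top y,\quad p(T)=0.$$
Then $y=G\xi$ and $F^\top p=\mathcal V^*y=g^2d$. For $0\le h\le T$,
$$\frac d{dt}\big[p(t+h)^\top\xi(t)\big]=g^2d(t+h)^\top d(t)-y(t+h)^\top y(t).$$
The bracket vanishes at $t=0$ and at $t=T-h$. Hence $y$ and $gd$, extended by zero to $\mathbb R$, have the same autocorrelation. Their Fourier transforms therefore have the same norm at every frequency. ∎

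**Theorem 3 (Exactness).** *The following statements are equivalent.*

1. *Every listed type has gain at most $1$.*
2. *The test is feasible for every plant in $\mathcal F$.*
3. *For every plant in $\mathcal F$ and all $B,K$ with $A+BK$ Hurwitz, $\mathcal A$ is exponentially stable.*

*If they fail, some plant in $\mathcal F$ has an exponentially growing error $z$ under a periodic schedule, whatever $B$ and $K$ are.*

*Proof.* Assume statement 1, and choose $\gamma$ with $\|\Delta\|<\gamma<1$. The finite-horizon bounded real lemma [17, Section 3.7] states that $\gamma\|\mathcal V\|<1$ if and only if
$$R'=\operatorname{He}(RA_0)+RFF^\top R+\gamma^2G^\top G,\qquad R(0)=0,$$
has a solution on $[0,T]$. By continuous dependence, the solution from $R(0)=\varepsilon I$ also exists on $[0,T]$ for small $\varepsilon>0$. It is positive definite by variation of constants. Completing the square shows that it satisfies (8) for the form
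$$|F^{-1}(w-A_0z)|^2-\gamma^2|Gz|^2.$$
These forms satisfy (9) because $\|\Delta\|<\gamma$. Thus statement 2 holds, and Proposition 1 shows that it implies statement 3.

It remains to construct an unstable plant when some type has gain greater than $1$.

**A multiplier.** By continuity, there is $a>0$ such that the gain $g$ of $(A_0-aI,F,G)$ still exceeds $1$. From now on $\mathcal V$ denotes the operator of this triple, acting on complex $L^2[0,T]$. Take $d,y$ from Lemma 3. Put $D_k=\hat d_k\hat y_k^*/|\hat y_k|^2$, or $D_k=0$ if $\hat y_k=0$. Then $\|D_k\|\le1/g$, and the Fourier multiplier $\mathcal D$ with symbol $(D_k)$ satisfies $\mathcal D\mathcal Vd=d$.

**Periodization.** For odd $N$, let $\mathcal D_N$ be the multiplier whose symbol is $N$-periodic in $k$ and equals $D_k$ for $|k|<N/2$. Then $\mathcal D_N\to\mathcal D$ strongly. Since $\mathcal V$ is compact, $\mathcal D_N\mathcal V\to\mathcal D\mathcal V$ in norm.

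Nonzero eigenvalues of compact operators persist under small perturbations in norm [18, Section IV.3.5]. We can therefore fix $N$, $\zeta\in\mathbb C$ and $f\ne0$ with
$$\mathcal D_N\mathcal Vf=\zeta f,\qquad|\zeta|g>1.$$
Let $\xi$ solve $\dot\xi=(A_0-aI)\xi+Ff$ on $[0,T)$ with $\xi(0)=0$. Then $\xi\not\equiv0$. Extend $\xi$ and $f$ periodically with period $T$.

The symbol of $\mathcal D_N$ can be written as $\sum_{l=0}^{N-1}C_le^{-2\pi\mathrm ikl/N}$. The eigenvalue equation then says that, almost everywhere,
$$f(t)=\zeta^{-1}\sum_{l=0}^{N-1}C_lG\,\xi(t-lT/N).\tag{16}$$

**The plant.** Let $\Delta$ be block circulant with $\Delta_{i,i+l}=\zeta^{-1}C_l$, indices being taken modulo $N$. The discrete Fourier transform block-diagonalizes $\Delta$, so $\|\Delta\|\le1/(|\zeta|g)<1$. Define
$$z_i(t)=e^{at}\xi(t-iT/N),\qquad i=1,\dots,N.$$
Block $i$ is reset to zero at the times $iT/N+kT$ and is continuous elsewhere. By (16), between resets,
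$$\dot z_i=A_0z_i+F\sum_j\Delta_{ij}Gz_j.$$
Moreover, $z(t+T)=e^{aT}z(t)$.

Finally, regard $\operatorname{Re}z_i$ and $\operatorname{Im}z_i$ as two blocks with the same sampling times. This gives $2N$ sensors and the real coupling
$$\begin{bmatrix}\operatorname{Re}\Delta&-\operatorname{Im}\Delta\\ \operatorname{Im}\Delta&\operatorname{Re}\Delta\end{bmatrix},$$
which has the same norm as $\Delta$. The resulting plant lies in $\mathcal F$, and its error grows exponentially from arbitrarily small initial values. ∎

**Corollary 1.** *Let $\mathbf T=\bigoplus_iT_iI_{n_i}$. If $A+BK$ is Hurwitz and $\|\mathbf TA\|<\pi/2$, then $\mathcal A$ is exponentially stable. No larger constant is valid for all $q$, even with scalar sensors. In contrast, (7) can be infeasible when $\|\mathbf TA\|=0.663$.*

*Proof.* Integration on $L^2[0,T]$ has norm $2T/\pi$. So the type $A_0=0$, $F=I/T$, $G=cI$ has gain $2c/\pi$, and (15) becomes $\|\mathbf TA\|<c$. The first two claims follow from Theorem 3.

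For the last claim, take $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ with two scalar sensors and $T_1=T_2=T$. Condition (7) requires
$$(r_1+r_2)^2<\sigma_1\sigma_2r_1r_2,\qquad r_i\in\{\bar R_i,e^{\sigma_iT}\bar R_i\}.$$
Put $s=(\sigma_1+\sigma_2)T/4$. At some vertex, $|\ln(r_1/r_2)|\ge2s$. Hence $2\cosh s<\sqrt{\sigma_1\sigma_2}\le2s/T$, and so $T<\max_{s>0}s/\cosh s<0.663$. ∎

## 4 Control Design

Under the test, Proposition 1 allows any stabilizing gain in (3). In this section we drop the structure (3) and ask how large the basin can be made.

### 4.1 A controller with memory

A *causal controller* is any rule that determines $v(t)$ from the times and values of the samples received in $[0,t]$.

For $t\in[0,\infty]$, let $\mathcal H_t$ be the set of $y\in\mathbb R^n$ for which some schedule satisfies
$$E_ie^{At_k^{(i)}}y=0\qquad\text{whenever }t_k^{(i)}<t.$$
Such a vector can stay hidden until time $t$. Indeed, under that schedule and any causal controller, two initial states that differ by a multiple of $y$ produce the same samples and inputs on $[0,t)$. This follows by induction over the samples.

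**Assumption 2.** The pair $(A,B)$ is stabilizable, and $e^{At}y\to0$ for every $y\in\mathcal H_\infty$.

Both properties are necessary for a causal controller to attract a neighborhood of the origin under all schedules. In particular, they hold under the hypotheses of Theorem 1.

Let $\mathcal X_0$ be the spectral subspace of $A$ for the eigenvalues with nonpositive real part, and define
$$T^\star=\inf\{t\ge0:\mathcal H_t\subset\mathcal X_0\}\in[0,\infty].$$
Let $\mathcal N$ be the set of states that some input drives asymptotically to zero in (1). For stabilizable $(A,B)$, one has $\mathcal N=\mathcal X_0\oplus\mathcal N_+$, where $\mathcal N_+$ is a bounded, open, convex, symmetric neighborhood of zero in the antistable subspace [19, Chapter 2].

The controller uses least squares over a window, a standard device under irregular sampling; see, e.g., [20]. Its parameters are a Lipschitz map $k$ and numbers $\varepsilon>0$ and $H\ge h_1>0$. Put $\theta_0=0$ and $\theta_l=h_1+(l-1)H$ for $l\ge1$. The controller flows as in (3), with $v=k(\eta)$, and jumps only at the times $\theta_l$, $l\ge1$:
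$$\eta^+=\eta+e^{A(\theta_l-\theta_{l-1})}\Big(\varepsilon I+\sum C^\top C\Big)^{-1}\sum C^\top\big(x_i(t)-\eta_i(t)\big).\tag{17}$$
The sums run over the samples $(i,t)$ with $t\in[\theta_{l-1},\theta_l)$, and $C=E_ie^{A(t-\theta_{l-1})}$. We take $\eta$ right-continuous.

### 4.2 Optimization aspects

**Theorem 4 (Achievable basins).** *Let Assumption 2 hold and let $0\le h<\infty$.*

*(a) If $h\ge T^\star$ and $\mathcal C\subset e^{-Ah}\mathcal N$ is compact, there are parameters in (17) and $\kappa,\lambda>0$ such that, under every schedule,*
$$|(x,\eta)(t)|\le\kappa e^{-\lambda t}|(x,\eta)(0)|$$
*for all initial states in $\mathcal C\times\{0\}$ and in a neighborhood of the origin.*

*(b) If $h<T^\star$, there are two states $\pm y\in e^{-Ah}\mathcal N$ and a schedule under which no causal controller drives both to zero.*

*Proof.* (a) Since $\mathcal N$ is open, there are $h_1>h$ and $\alpha\in(0,1)$ with $\alpha^{-1}e^{Ah_1}\mathcal C\subset\mathcal N$. By Lemma A.1(b), choose $H\ge h_1$ with $|e^{AH}y|\le|y|/4$ on $\mathcal H_H$.

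Let $z^l=x(\theta_l)-\eta(\theta_l)$, and let $\Gamma_l=\sum C^\top C$ in the $l$th window. Since $\dot z=Az$ between jumps, (17) gives
$$z^l=e^{A(\theta_l-\theta_{l-1})}y^l,\qquad y^l=\varepsilon(\varepsilon I+\Gamma_l)^{-1}z^{l-1}.$$
It follows that $|y^l|\le|z^{l-1}|$ and $(y^l)^\top\Gamma_ly^l\le\varepsilon|z^{l-1}|^2$.

Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $l$, the initial state, the schedule and $k$. By Lemma A.1(a) and compactness of the unit ball, $y^l$ is within $o(1)|z^{l-1}|$ of a vector in $\mathcal H_{\theta_l-\theta_{l-1}}$ of norm at most $|z^{l-1}|$. That vector lies in $\mathcal X_0$, since $h_1>T^\star$. Hence, for small $\varepsilon$,
$$|z^l|\le\tfrac12|z^{l-1}|\quad(l\ge2),\qquad\operatorname{dist}(z^l,\mathcal X_0)\le o(1)|z^{l-1}|\quad(l\ge1).$$

Let $\eta(0)=0$ and $k(0)=0$. Then $v=0$ on $[0,h_1)$, so $\eta(h_1)=e^{Ah_1}x(0)+d^1$ with $d^1=-z^1$. The later jumps of $\eta$ are $d^l=e^{AH}z^{l-1}-z^l$. Thus
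$$|d^l|\le c\,2^{-l}|x(0)|,\qquad\operatorname{dist}(d^l,\mathcal X_0)\le o(1)\,2^{-l}|x(0)|,\tag{18}$$
where $c$ is independent of $k$, of the schedule and of small $\varepsilon$.

Let $b>0$ bound $|x|$ on $\mathcal C$. Apply Lemma A.2 to the union of $\alpha^{-1}e^{Ah_1}\mathcal C$ and the closed ball of radius $2cb/(1-\alpha)$ in $\mathcal X_0$. This fixes $k$, a norm $\varphi$ and a rate $\beta$. For $x(0)\in\mathcal C$, we have $\varphi(e^{Ah_1}x(0))\le\alpha$. Splitting $d^l$ into its orthogonal projection on $\mathcal X_0$ and a remainder, (18) gives
$$\sum_l\varphi(d^l)\le\tfrac12(1-\alpha)+o(1).$$
Fix $\varepsilon$ so that the right side is less than $1-\alpha$. By induction over the jumps, $\varphi(\eta)<1$ at all times and
$$\varphi(\eta(t))\le e^{-\beta(t-h_1)}\varphi(e^{Ah_1}x(0))+\sum_{l\ge1:\ \theta_l\le t}e^{-\beta(t-\theta_l)}\varphi(d^l)\qquad(t\ge h_1).$$
Together with (18) and the decay of $z$, this proves the exponential bound on $\mathcal C\times\{0\}$. For general initial states the jumps of $\eta$ are $O(2^{-l}|z(0)|)$, so the same induction applies near the origin.

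(b) Let $\nu$ be the gauge of $\mathcal N$. It is a seminorm with kernel $\mathcal X_0$, and $\mathcal N=\{\nu<1\}$. We first show that, for each $s>0$, there is $\delta>0$ such that
$$\nu(e^{As}y)\ge(1+\delta)\nu(y)\qquad\text{for all }y.\tag{19}$$
Let $\mathcal R$ be the set of states that can be steered to zero at time $s$. The antistable part of $(A,B)$ is controllable, so $\mathcal R+\mathcal X_0\supset\delta\mathcal N$ for some $\delta>0$. Suppose $e^{As}y\in\mathcal N$. Every state of $y+\mathcal R$ can be steered to $e^{As}y$, so $y+\delta\mathcal N\subset\mathcal N$. This gives first $y\in\mathcal N$ and then $(1+\delta)y\in\mathcal N$. Homogeneity yields (19).

Now take $h<t<T^\star$ and $y\in\mathcal H_t\setminus\mathcal X_0$. By (19), we can scale $y$ so that
$$\nu(e^{Ah}y)<1\le\nu(e^{At}y).$$
Under a schedule that hides $y$, the initial states $\pm y$ receive the same input on $[0,t)$. They therefore reach $\xi\pm e^{At}y$ for some $\xi$. If both solutions converged to zero, both points would lie in $\mathcal N$. Convexity and symmetry would then give $e^{At}y\in\mathcal N$, a contradiction. ∎

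**Remark 3.** Theorem 4 is an optimality statement within the nested family $e^{-Ah}\mathcal N$. Attainable sets of other shapes need not lie in $e^{-AT^\star}\mathcal N$, and part (a) is void if $T^\star=\infty$. If $A$ has no eigenvalue with positive real part, then $T^\star=0$ and $\mathcal N=\mathbb R^n$, so every compact set can be attracted.

## 5 Numerical Example

Consider the example of [1], which has two scalar sensors and
$$A=\begin{bmatrix}-0.8&-0.01\\1&0.1\end{bmatrix},\qquad B=\begin{bmatrix}0.4\\0.1\end{bmatrix},\qquad\bar u=1.$$

**Sampling bounds for controller (3).** In Remark 2, take $\ell_1=-0.8$ and $\ell_2=0.1$. Then (9) holds for suitable positive multiples of the two forms whenever $\gamma_1\gamma_2>0.01$. Let $\gamma_1=0.8$ and $\gamma_2\downarrow0.0125$. By (11), the test is feasible for every $T_1$ and every
$$T_2<\frac{\operatorname{arcosh}8}{\sqrt{0.1^2-0.0125^2}}\approx27.9.$$

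Condition (7) already fails for $T_1=T_2=20$. Arguing as in Corollary 1, it would require $\sinh^2(1+a+b)<(8+a)b$, with $a=5\sigma_1>0$ and $b=5\sigma_2-1>0$. The tangent at $b=0.45$ gives $\sinh(1+b)\ge1+2.2b$. Hence
$$\sinh^2(1+a+b)\ge e^{2a}(1+2.2b)^2\ge8.8\,b\,e^{2a}>(8+a)b.$$

**Basin for controller (17).** Take $(T_1,T_2)=(0.3,0.7)$, as in [1]. The eigenvalues of $A$ are $(-0.7\pm\sqrt{0.77})/2$. The unstable one is $\lambda_+\approx0.08875$, with left eigenvector $c=(1,\,0.8+\lambda_+)$. Thus
$$\mathcal N=\{x:|c^\top x|<c^\top B/\lambda_+\approx5.509\}.$$

For $y\ne0$, the first component of $e^{At}y$ is a nonzero combination of two real exponentials, so it vanishes at most once. Sensor 1 reports twice by time $0.6$. Hence Assumption 2 holds and $T^\star\le0.6$. Conversely, a nonzero solution whose first component vanishes at $0.3$ is not in $\mathcal X_0$, and it can stay hidden on $[0,0.6)$. So $T^\star=0.6$.

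By Theorem 4, every compact subset of the unbounded strip
$$|c^\top x|<e^{-0.6\lambda_+}\,c^\top B/\lambda_+\approx5.22$$
can be attracted from $\eta(0)=0$, and no causal controller attracts a wider strip of this form. The estimate reported in [1] for $\eta(0)=0$ is a bounded ellipse, on which $|c^\top x|$ is at most about $4.7$.

## 6 Conclusion

The regional stability theorem of [1] was extended to general weights, which led to a convex test with $q+1$ conditions. For scalar sensors the test covers every instance of the earlier conditions, and for families with constant norm-bounded coupling and arbitrarily many sensors it is exact. With a different controller, the attainable sets of the form $e^{-Ah}\mathcal N$ were characterized. It remains open whether the reduction for vector sensors in Theorem 2 can be removed, and what the best constant in Corollary 1 is for a fixed number of sensors.

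## A Technical and ancillary results

**Lemma A.1.** *(a) Let $y_l\to y$ and $t_l\to t\in(0,\infty]$. Suppose that for each $l$ some schedule satisfies $|E_ie^{At_k^{(i)}}y_l|\le\delta_l$ at all samples before $t_l$, where $\delta_l\to0$. Then $y\in\mathcal H_t$.*

*(b) Under Assumption 2, there are arbitrarily large $H$ such that $|e^{AH}y|\le|y|/4$ for all $y\in\mathcal H_H$.*

*Proof.* (a) By a diagonal argument, every sampling time converges along a common subsequence. The limits satisfy (2), and by continuity this limit schedule hides $y$ on $[0,t)$.

(b) Choose $t_0>0$ with $|e^{At_0}y|\le|y|/4$ on the stable subspace, which contains $\mathcal H_\infty$. By (a) and compactness of the unit sphere, there is $t_1$ with $|e^{At_0}y|\le|y|/2$ on $\mathcal H_{t_1}$.

Shifting a schedule shows that $e^{As}\mathcal H_t\subset\mathcal H_{t-s}$ for $0\le s\le t$. So, for $H=Nt_0+t_1$ and $y\in\mathcal H_H$,
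$$|e^{AH}y|\le2^{-N}\|e^{At_1}\|\,|y|.$$
It suffices to take $N$ large. ∎

The next construction is due to [21, 22]. We include a proof for completeness.

**Lemma A.2.** *Let $(A,B)$ be stabilizable and let $\mathcal C\subset\mathcal N$ be compact. There are a norm $\varphi$ with $\varphi\le1$ on $\mathcal C$, a Lipschitz map $k$ with $k(0)=0$, and $\beta>0$ with the following property. Every solution of $\dot\eta=A\eta+B\operatorname{sat}(k(\eta))$ with $\varphi(\eta(0))\le1$ satisfies $\varphi(\eta(t))\le e^{-\beta t}\varphi(\eta(0))$.*

*Proof.* Choose a symmetric polytope $\mathcal P_0\subset\mathcal N$ that contains $\mathcal C$ and has nonempty interior. Each vertex $p_0$ can be steered into the interior of $\mathcal P_0$, at a common time $t_0$, by a continuous input $u$ within the saturation limits. Take $\beta$ small, then $N$ large, and put $\delta=t_0/N$. By convergence of Euler's method, the recursion
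$$p_{l+1}=\frac{p_l+\delta(Ap_l+Bu(l\delta))}{1-\beta\delta}$$
gives $p_N\in\mathcal P_0$.

Let $\mathcal P$ be the convex hull of all the points $\pm p_l$, $0\le l<N$, and let $\varphi$ be its gauge. Each vertex $p$ of $\mathcal P$ has an input $u_p$ within the limits such that
$$p+\delta(Ap+Bu_p)\in(1-\beta\delta)\mathcal P.$$
Triangulate the boundary of $\mathcal P$ without new vertices, and extend $p\mapsto u_p$ linearly to the cone over each simplex. The resulting map $k$ is Lipschitz and does not saturate on $\mathcal P$. By convexity,
$$\varphi\big(\eta+r(A\eta+Bk(\eta))\big)\le(1-\beta r)\varphi(\eta)\qquad(0\le r\le\delta).$$
Thus the upper right derivative of $\varphi$ along $\dot\eta=A\eta+Bk(\eta)$ is at most $-\beta\varphi$. Solutions from $\mathcal P$ stay in $\mathcal P$, where saturation is inactive, and the claim follows. ∎
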